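\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[ruled]{algorithm2e}
\SetEndCharOfAlgoLine{}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{\mathrm{CV}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Tuning convex-penalized generalized linear models at logarithmic cost for spatial observations with bounded linear predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalized generalized linear models for spatial data depend on several tuning parameters, and holding out dependent regions is not guaranteed to choose them well. We give a tuning rule with a finite-sample guarantee for all convex penalties. The rule holds out a small fraction of the data, repeatedly replaces it by simulating from the current fit, and scores the result on the held-out part. We allow a latent field with arbitrary dependence. Given the field, we assume independent outcomes from a known exponential family with regular tails, a canonical link, exposures bounded below, and true and fitted linear predictors confined to a fixed compact interval. For Poisson and other infinitely divisible outcomes, the Kullback--Leibler loss of the selected full-data fit is at most $1+\epsilon$ times the smallest loss among $M$ candidates, plus $O(\epsilon^{-5}\log M)$. There is no condition on the design or the networks, and the constants do not depend on the numbers of regions or covariates. For binary and binomial outcomes we prove such a bound with a constant factor in place of $1+\epsilon$, and show that no selection rule can bring this factor arbitrarily close to one. We also show that ordinary thinning of counts can select an inconsistent fit under every fixed rescaling of the penalty. The proofs use a new dimension-free concentration inequality for the loss of a convex-penalized likelihood estimator.
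\end{abstract}

%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%

A disease map is usually estimated from one count per region. The counts are too noisy to report on their own, so the analyst borrows information from neighboring regions and from covariates. Borrowing too little leaves a map of noise, and borrowing too much removes the local variation that the map was meant to show. In the hierarchical model of \citet{bym}, a prior on a latent spatial field sets this balance. In penalized regression, tuning parameters set it.

\citet{sondhi} proposed a penalized generalized linear model (GLM), called \texttt{glm-funk}, for regions linked by a graph $G_n$ and covariates linked by a graph $G_p$. It combines the Laplacian penalty of \citet{rnc} on regional intercepts with fusion and lasso penalties on the coefficients \citep{grace}. Their experiments suggest that the networks help when they are informative and do little harm otherwise. Both conclusions require that three tuning parameters be chosen well. The authors point out that their cross-validation over regions has no guarantee under dependence, and they ask for a procedure for correlated data that is compatible with their estimator.

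The difficulty is not limited to dependence. Holding out regions measures prediction at an unobserved region, which can be unrelated to the accuracy of the fitted map. With no edges and no covariates, for example, the held-out predictions do not depend on the penalty at all. One can instead hold out individual cases \citep{neufeld, leiner}. This evaluates a fit to the thinned counts, whereas the analyst reports a fit to the full counts, and for a nonlinear estimator the two can be very different.

In this paper we solve the tuning problem, for the loss of the fitted map, for all convex penalties at once. We \emph{refill} the held-out data by simulating from the current fit, then refit and repeat. After logarithmically many rounds, the fit has nearly the same loss as the full-data fit, although it has never used the held-out data. Those data can then estimate its loss.

We assume a correctly specified exponential family given the latent field, with regular tails, a canonical link and exposures bounded below. True and fitted linear predictors lie in a fixed compact interval. For Poisson and other infinitely divisible outcomes, the rule selects from any $M$ convex-penalized fits $\hat\eta_1,\dots,\hat\eta_M$ one that satisfies
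\begin{equation}
\label{eq:informal}
\E\, D(\hat\eta_{\hat k}) \le (1+\epsilon)\, \E \min_{k\le M} D(\hat\eta_k) + C\epsilon^{-5}\log (2M),
\end{equation}
where $D$ is the Kullback--Leibler loss summed over regions. All fits in \eqref{eq:informal} use the full data, and $C$ depends only on the family and the interval. We need no sparsity, smoothness, compatibility or mixing condition. In this sense the tuned \texttt{glm-funk} estimator gains whatever the networks have to offer, and it does about as well as the best lasso when they are wrong. For binary and binomial outcomes we prove \eqref{eq:informal} with a larger leading constant, and we show that a constant above one is unavoidable. To our knowledge, these are the first dimension-free oracle inequalities against the full-data fits that cover arbitrary convex penalties for count or binary data.

Section~\ref{sec:method} presents the estimators, the tuning rule and related work. Section~\ref{sec:theory} states the oracle inequalities and the lower bounds, and Section~\ref{sec:disc} discusses their scope. Proofs are in the Supplementary Material.

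%%%%%%%%%%%
\section{Tuning GLMs with Convex Penalties}
\label{sec:method}
%%%%%%%%%%%

Fix a nondegenerate natural exponential family with cumulant function $b$. Let $\Pi_{w,u}$ be the law with cumulant generating function $s\mapsto w\{b(u+s)-b(u)\}$. We call $w$ the \emph{exposure}. This law exists for all integers $w\ge0$, with $\Pi_{0,u}$ the point mass at zero. It exists for all real $w\ge 0$ if the family is infinitely divisible. For example, $b(u)=e^u$ gives the Poisson law with mean $we^u$, and $b(u)=\log(1+e^u)$ gives the binomial law with $w$ trials.

We observe outcomes $Y_1,\dots,Y_n$ with known exposures $w_1,\dots,w_n$, and write $W=\sum_i w_i$. Given the linear predictor $\eta^0=\alpha^0+X\beta^0$, the outcomes are independent with
$$
Y_i\sim \Pi_{w_i,\eta^0_i}.
$$
All results are conditional on $\eta^0$, so the latent field $\alpha^0$ may have any spatial dependence. The loss of an estimate $\eta$ is
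$$
D(\eta)=\sum_{i=1}^n w_i\,d_i(\eta_i),\qquad d_i(u)=b(u)-b(\eta^0_i)-b'(\eta^0_i)(u-\eta^0_i).
$$
This is the excess expected negative log-likelihood for new outcomes from the same regions and the same latent field.

Fix a compact interval $I$ of positive length. Let $P_1,\dots,P_M$ be closed convex functions with values in $(-\infty,\infty]$, each finite somewhere on $I^n$. They may depend on the covariates and the graphs, but not on $Y$. The candidate estimators are
\begin{equation}
\label{eq:est}
\hat\eta_k(y)=\argmin_{\eta\in I^n}\Big\{\sum_{i=1}^n \big[w_ib(\eta_i)-y_i\eta_i\big]+P_k(\eta)\Big\}.
\end{equation}
The \texttt{glm-funk} estimator with tuning parameters $\tau=(\gamma_n,\gamma_p,\lambda)$, and with its linear predictor constrained to $I^n$, corresponds to
\begin{equation}
\label{eq:funk}
P_\tau(\eta)=\min_{\alpha+X\beta=\eta}\Big\{\tfrac12\gamma_n\alpha'(L_n+\delta I_n)\alpha+\gamma_p P(G_p,\beta)+\lambda\|\beta\|_1\Big\}.
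\end{equation}
Here $L_n$ is the Laplacian of $G_n$, $\delta\ge0$ is fixed, and $P(G_p,\beta)$ is the $\ell_1$ or $\ell_2$ fusion penalty over $G_p$. We read $\gamma_n=\infty$ as the constraint $\alpha=0$. The function in braces is nonnegative, convex and piecewise linear-quadratic, so $P_\tau$ is closed and convex \citep[Chapter 11]{rw}. Other instances of \eqref{eq:est} are graph trend filtering, the group lasso, nuclear norm penalization and convex shape constraints.

\subsection{Splitting the outcomes}

Fix a hold-out fraction $t\in(0,1)$. We choose held-out exposures $v_i$ in one of two ways.
\begin{itemize}
\item \emph{Thinning}, for infinitely divisible families: $v_i=tw_i$.
\item \emph{Masking}, for integer exposures: $v_i\sim\mathrm{Binomial}(w_i,t)$, independently of each other and of $Y$.
\end{itemize}
We then write $Y_i=U_i+V_i$, drawing $(U_i,V_i)$ from the conditional law of independent $\Pi_{w_i-v_i,u}$ and $\Pi_{v_i,u}$ variables given that their sum is $Y_i$. By sufficiency this law does not depend on $u$ \citep{neufeld}. For Poisson thinning, $V_i\sim\mathrm{Binomial}(Y_i,t)$. For binary masking, $V_i=v_iY_i$. Given $v$, all the $U_i$ and $V_i$ are independent, and $V_i\sim\Pi_{v_i,\eta^0_i}$. The held-out score of an estimate $\eta$ is
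$$
\CV(\eta)=t^{-1}\sum_{i=1}^n\big[v_ib(\eta_i)-V_i\eta_i\big].
$$

\subsection{Refilled cross-validation}

Algorithm~\ref{alg} gives the tuning rule. Every fit uses the original penalty, graphs and exposures, so any solver for \eqref{eq:est} can be used unchanged. The cost is $O(\log W)$ fits per candidate.

\begin{algorithm}[t]
\SetAlgoLined
Split $Y=U+V$ by thinning or masking, and set $J=\lceil\log_2 W\rceil+2$.\;
\For{$k=1,\dots,M$}{
 Let $\eta^{(0)}$ be any fixed point of $I^n$.\;
 \For{$j=1,\dots,J$}{
  Draw $V_i^{(j)}\sim\Pi_{v_i,\eta_i^{(j-1)}}$ independently for $i=1,\dots,n$.\;
  Refit, $\eta^{(j)}=\hat\eta_k(U+V^{(j)})$.\;
 }
 Score, $\CV_k=\frac12\{\CV(\eta^{(J-1)})+\CV(\eta^{(J)})\}$.\;
}
\KwResult{$\hat k\in\argmin_k\CV_k$ and the full-data fit $\hat\eta_{\hat k}(Y)$}
\caption{Refilled cross-validation}
\label{alg}
\end{algorithm}

If we could simulate from $\eta^0$, the refilled data would have exactly the law of $Y$. Simulating from $\eta^{(j-1)}$ instead costs a divergence of order $tD(\eta^{(j-1)})$ under thinning. Because the loss of a convex-penalized fit is concentrated, this change of law moves the loss by only a small fraction of $D(\eta^{(j-1)})$. The error from using the wrong parameter therefore shrinks geometrically over the rounds.

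\subsection{Related methods}

Oracle inequalities against the best full-data fit are classical for linear smoothers \citep{li86, kneip, bellecyang}. For nonlinear estimators under Gaussian noise, \citet{belleczhang} analyze selection by Stein's unbiased risk estimate, with a remainder that can be a power of $n$. \citet{bgh} allow arbitrary estimators of a Gaussian mean, but their bound involves approximation by linear spaces. The Gaussian family satisfies our assumptions, but it is not our focus. It is special because thinning only rescales the noise and because all Lipschitz functions of the noise concentrate. Neither property is available for counts.

General oracle inequalities for cross-validation compare with the best fit on the \emph{training} sample \citep{vdv}. Guarantees for the full-data fit have been derived for particular estimators, such as the lasso \citep{clc} and trend filtering \citep{chaudhuri}, and leave-one-out methods have been analyzed under random designs \citep[e.g.,][]{bellec26}. The correction of \citet{rabinowicz} for correlated data needs the covariance of the outcomes. Risk estimates for non-Gaussian outcomes include those of \citet{xiang} and \citet{oliveira}. The closest procedure to ours is the graph cross-validation of \citet{leiner}, which thins the outcome at each node and does not refill. They leave its theoretical guarantees open. Our inner loop is the stochastic EM iteration of \citet{celeux}, and treating held-out values as missing goes back to \citet{wold}. What is new is that simulating those values reproduces the loss of the full-data estimator.

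Concentration of the loss under convex constraints was found by \citet{chatterjee} for Gaussian least squares. \citet{vdgw} extended it to all convex penalties in that model. For exponential families, they treat the sum of the loss and a squared seminorm penalty, under further conditions on the estimator. Theorem~\ref{thm:conc} below treats the loss itself, for every convex penalty. Its proof uses the convex infimum convolution method of \citet{maurey}.

%%%%%%%%%%%
\section{Oracle Inequalities and Lower Bounds}
\label{sec:theory}
%%%%%%%%%%%

\subsection{Concentration of the loss}

We make two assumptions. The first bounds the range of the linear predictor.

\begin{assumption}[Range and exposure]
\label{a:range}
The interval $I$ lies in the interior of the natural parameter space, $\eta^0\in I^n$, and $w_i\ge1$ for all $i$. The $w_i$ are integers unless the family is infinitely divisible.
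\end{assumption}

\citet{sondhi} assume that $b''$ is bounded away from zero and infinity, which for Poisson and logistic models also confines the linear predictor. Unlike them, we impose the range on the estimator as well. In an infinitely divisible family, any fixed positive lower bound on the exposures can be absorbed into $b$. Expected counts may therefore be below one, and they have no upper bound.

\begin{assumption}[Regular tails]
\label{a:tail}
There is $h>0$ such that $Z\sim\Pi_{w,u}$ satisfies
$$
\Pr(\pm Z\ge y+h)\le\tfrac12\Pr(\pm Z\ge y)\qquad\text{for all } y\ge h
$$
whenever $u\in I$ and $w=1$. For an infinitely divisible family, this holds for all $w\in[1,2]$.
\end{assumption}

Bounded outcomes satisfy this trivially. It also holds if the density or mass function is at least halved by each outward step of length $h$ in the tails. This covers the Poisson, negative binomial, gamma and Gaussian families, with known dispersion.

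Throughout, $c$, $C$ and $t_0$ denote positive constants that depend only on the family and on $I$. Write $\hat D_k=D(\hat\eta_k(Y))$ for the loss of the $k$th full-data fit and $R_k=\E\hat D_k$ for its risk.

\begin{theorem}[Concentration]
\label{thm:conc}
Under Assumptions \ref{a:range} and \ref{a:tail}, for each $k$, $\epsilon\in(0,1]$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$
|\hat D_k-R_k|\le\epsilon R_k+C\epsilon^{-3}x.
$$
\end{theorem}

\subsection{Oracle inequalities}

Our main result says that, up to a common shift, the scores estimate the losses of all the full-data fits simultaneously.

\begin{theorem}[Infinitely divisible outcomes]
\label{thm:main}
Suppose that Assumptions \ref{a:range} and \ref{a:tail} hold and that the family is infinitely divisible. Run Algorithm~\ref{alg} with thinning and $t\le t_0$. For every $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}
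\label{eq:score}
\big|\CV_k-\CV(\eta^0)-\hat D_k\big|\le Ct^{1/4}\hat D_k+Ct^{-5/4}(\log M+x)\qquad\text{for all }k,
\end{equation}
and
\begin{equation}
\label{eq:oracle}
\hat D_{\hat k}\le\big(1+Ct^{1/4}\big)\min_{k\le M}\hat D_k+Ct^{-5/4}(\log M+x).
\end{equation}
\end{theorem}

Taking $t=c\epsilon^4$ and integrating over $x$ gives \eqref{eq:informal}. Also, if $\min_k\hat D_k/\log(2M)\to\infty$ in probability and $t\to0$ slowly enough, then $\hat D_{\hat k}/\min_k\hat D_k\to1$ in probability.

Binary outcomes cannot be thinned, and for them we use masking. Define
$$
Q_k=\sum_{i=1}^n w_i\operatorname{Var}\big\{d_i(\hat\eta_{k,i}(Y))\big\}.
$$

\begin{theorem}[General outcomes]
\label{thm:mask}
Suppose that Assumptions \ref{a:range} and \ref{a:tail} hold with integer exposures. Run Algorithm~\ref{alg} with masking, and let $x\ge1$. \\
(i) If $t\le t_0$, then with probability at least $1-e^{-x}$,
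$$
\hat D_{\hat k}\le C\min_{k\le M}\hat D_k+Ct^{-1}(\log M+x).
$$
(ii) For every $\epsilon\in(0,1]$ there are $t_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, the family and $I$, such that if $t\le t_\epsilon$, then with probability at least $1-e^{-x}$,
$$
\hat D_{\hat k}\le(1+\epsilon)\min_{k\le M}\hat D_k+C_\epsilon\big\{\bar Q+t^{-1}(\log M+x)\big\},
$$
where $\bar Q=\max\{Q_k: R_k\le C\min_l R_l\}$.
\end{theorem}

Since the $d_i$ are bounded, we always have $Q_k\le CR_k$. Part (ii) recovers a leading constant near one when $Q_k=o(R_k)$ uniformly over the competitive candidates. This is a condition on the variability of the individual fitted values, and it allows them to have large biases.

For \texttt{glm-funk}, a finite grid competes with a continuum of tuning parameters. Given $\Gamma\ge e$, let $\Theta$ be the set of $\tau=(\gamma_n,\gamma_p,\lambda)$ with coordinates in $\{0\}\cup[1/\Gamma,\Gamma]$, where $\gamma_n=\infty$ is also allowed. Form a grid by rounding each finite positive coordinate up to a number of the form $\Gamma^{-1}(1+1/W)^l$, $l=0,1,\dots$.

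\begin{corollary}[Feature and unit networks]
\label{cor:funk}
Under the conditions of Theorem~\ref{thm:main}, suppose that $0\in I$, and apply Algorithm~\ref{alg} to the penalties \eqref{eq:funk} on this grid. For every design $X$, all weighted graphs $G_n$ and $G_p$, and every $x\ge1$, with probability at least $1-e^{-x}$,
$$
D(\hat\eta_{\hat\tau}(Y))\le\big(1+Ct^{1/4}\big)\inf_{\tau\in\Theta}D(\hat\eta_\tau(Y))+Ct^{-5/4}(\log W+\log\log\Gamma+x).
$$
Under the conditions of Theorem~\ref{thm:mask}(i), the same holds with the factors $C$ and $Ct^{-1}$ in place of $1+Ct^{1/4}$ and $Ct^{-5/4}$.
\end{corollary}

The set $\Theta$ includes the fits that ignore either network or both. The corollary therefore bounds the cost of supplying a misspecified network, however wrong it is. The number of covariates does not appear in the remainder.

\subsection{Lower bounds}

We first show that the refilling step cannot be replaced by rescaling the penalty. For $s>0$, let \emph{rescaled thinning} be the rule that computes
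$$
\tilde\eta_k=\argmin_{\eta\in I^n}\Big\{\sum_i\big[(1-t)w_ib(\eta_i)-U_i\eta_i\big]+sP_k(\eta)\Big\},
$$
chooses $\tilde k$ to minimize $\CV(\tilde\eta_k)$, and reports $\hat\eta_{\tilde k}(Y)$. Natural choices of $s$ are $1$, $1-t$ and $\sqrt{1-t}$.

\begin{proposition}[Thinning without refilling]
\label{p:thin}
Consider Poisson outcomes with $w_i=1$, $I=[-1,1]$ and $\eta^0=0$. For every fixed $t\in(0,1/2]$ and $s>0$, there are $c_1>0$ and, for each $n$, two convex penalties such that
$$
\Pr\big(\min(\hat D_1,\hat D_2)\le\sqrt n\ \text{ and }\ \hat D_{\tilde k}\ge c_1n\big)\longrightarrow1 .
$$
\end{proposition}

The next result shows that the gap between Theorems \ref{thm:main} and \ref{thm:mask}(i) comes from the outcomes and not from the algorithm. It uses the non-identifiability in binomial empirical Bayes noted by \citet{robbins}.

\begin{proposition}[Binomial outcomes]
\label{p:binom}
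Consider binomial outcomes with $w_i=N$ for a fixed $N\ge1$. There are $c_1>0$ and, for all large $n$, two convex penalties with the following property. For every selection rule $\hat k$, possibly randomized, some $\eta^0\in I^n$ has
$$
\Pr\big(\hat D_{\hat k}\ge(1+c_1)\min(\hat D_1,\hat D_2)+c_1n\big)\ge1/3 .
$$
\end{proposition}

Finally, a standard argument shows that the order $\log M$ cannot be improved. For $M\ge4$, take $n=M$ and $w_i=\lceil\log M\rceil$. Let $P_k$ force $\eta$ to equal a fixed constant vector with its $k$th coordinate raised by a small constant. The pairwise divergences between these $M$ vectors lie between $c\log M$ and $\frac14\log M$. By Fano's inequality, any rule selects wrongly with probability at least $1/4$ under one of them. Its loss is then at least $c\log M$, while the best loss is zero.

%%%%%%%%%%%
\section{Discussion}
\label{sec:disc}
%%%%%%%%%%%

Under Assumptions \ref{a:range} and \ref{a:tail}, a convex-penalized GLM can be tuned at logarithmic cost without any model for the spatial dependence. The leading constant can be arbitrarily close to one for Poisson outcomes, and it cannot be for binomial outcomes.

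Theorem~\ref{thm:conc} needs some restriction on the range of the fit. To see this, take Poisson outcomes with mean one. Let the penalty equal $-3n\theta$ at $\eta=(-10n\theta,\theta,\dots,\theta)$ for $0\le\theta\le1$, and $\infty$ elsewhere. With probability tending to one, the fit has $\theta=1$ if $Y_1=0$ and $\theta=0$ if $Y_1\ge2$. The loss is thus of order $n$ or zero, each with probability bounded away from zero. We do not know whether some other rule achieves \eqref{eq:oracle} without the range constraint, or with exposures tending to zero.

We have not optimized the constants or the powers of $t$, and we report no numerical experiments. Our loss concerns the fitted means in the observed regions. The results do not cover prediction in unobserved regions, or the coverage of confidence intervals for $\beta^0$ after tuning, which \citet{sondhi} also care about. Coverage would need additional conditions that separate $\alpha^0$ from $X\beta^0$.

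\begin{thebibliography}{99}

\bibitem[Baraud et~al.(2014)]{bgh}
Y.~Baraud, C.~Giraud, and S.~Huet. Estimator selection in the Gaussian setting. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 50, 2014.

\bibitem[Bellec(2026)]{bellec26}
P.~C. Bellec. Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference II: General convex penalties. arXiv:2611.21877, 2026.

\bibitem[Bellec and Yang(2019)]{bellecyang}
P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

\bibitem[Bellec and Zhang(2021)]{belleczhang}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Besag et~al.(1991)]{bym}
J.~Besag, J.~York, and A.~Molli\'e. Bayesian image restoration, with two applications in spatial statistics. \emph{Annals of the Institute of Statistical Mathematics}, 43, 1991.

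\bibitem[Bobkov and G\"otze(1999)]{bobkov}
S.~G. Bobkov and F.~G\"otze. Discrete isoperimetric and Poincar\'e-type inequalities. \emph{Probability Theory and Related Fields}, 114, 1999.

\bibitem[Celeux and Diebolt(1985)]{celeux}
G.~Celeux and J.~Diebolt. The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. \emph{Computational Statistics Quarterly}, 2, 1985.

\bibitem[Chatterjee(2014)]{chatterjee}
S.~Chatterjee. A new perspective on least squares under convex constraint. \emph{Annals of Statistics}, 42, 2014.

\bibitem[Chaudhuri and Chatterjee(2023)]{chaudhuri}
A.~Chaudhuri and S.~Chatterjee. A cross-validation framework for signal denoising with applications to trend filtering, dyadic CART and beyond. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Chetverikov et~al.(2021)]{clc}
D.~Chetverikov, Z.~Liao, and V.~Chernozhukov. On cross-validated Lasso in high dimensions. \emph{Annals of Statistics}, 49, 2021.

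\bibitem[Gozlan et~al.(2018)]{gozlan}
N.~Gozlan, C.~Roberto, P.-M. Samson, Y.~Shu, and P.~Tetali. Characterization of a class of weak transport-entropy inequalities on the line. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54, 2018.

\bibitem[Kneip(1994)]{kneip}
A.~Kneip. Ordered linear smoothers. \emph{Annals of Statistics}, 22, 1994.

\bibitem[Leiner and Ramdas(2024)]{leiner}
J.~Leiner and A.~Ramdas. Graph fission and cross-validation. arXiv:2401.15063, 2024.

\bibitem[Li and Li(2008)]{grace}
C.~Li and H.~Li. Network-constrained regularization and variable selection for analysis of genomic data. \emph{Bioinformatics}, 24, 2008.

\bibitem[Li(1986)]{li86}
K.-C. Li. Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. \emph{Annals of Statistics}, 14, 1986.

\bibitem[Li et~al.(2019)]{rnc}
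T.~Li, E.~Levina, and J.~Zhu. Prediction models for network-linked data. \emph{Annals of Applied Statistics}, 13, 2019.

\bibitem[Maurey(1991)]{maurey}
B.~Maurey. Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1, 1991.

\bibitem[Neufeld et~al.(2024)]{neufeld}
A.~Neufeld, A.~Dharamshi, L.~L. Gao, and D.~Witten. Data thinning for convolution-closed distributions. \emph{Journal of Machine Learning Research}, 25, 2024.

\bibitem[Oliveira et~al.(2022)]{oliveira}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943, 2022.

\bibitem[Rabinowicz and Rosset(2022)]{rabinowicz}
A.~Rabinowicz and S.~Rosset. Cross-validation for correlated data. \emph{Journal of the American Statistical Association}, 117, 2022.

\bibitem[Robbins(1956)]{robbins}
H.~Robbins. An empirical Bayes approach to statistics. In \emph{Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, 1956.

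\bibitem[Rockafellar and Wets(1998)]{rw}
R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.

\bibitem[Sondhi et~al.(2024)]{sondhi}
A.~Sondhi, S.~Cheng, and A.~Shojaie. Doubly regularized generalized linear models for spatial observations with high-dimensional covariates. arXiv:2401.15793, 2024.

\bibitem[van~de Geer and Wainwright(2017)]{vdgw}
S.~van~de Geer and M.~J. Wainwright. On concentration for (regularized) empirical risk minimization. \emph{Sankhy\=a A}, 79, 2017.

\bibitem[van~der Vaart et~al.(2006)]{vdv}
A.~W. van~der Vaart, S.~Dudoit, and M.~J. van~der Laan. Oracle inequalities for multi-fold cross validation. \emph{Statistics \& Decisions}, 24, 2006.

\bibitem[Wold(1978)]{wold}
S.~Wold. Cross-validatory estimation of the number of components in factor and principal components models. \emph{Technometrics}, 20, 1978.

\bibitem[Xiang and Wahba(1996)]{xiang}
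D.~Xiang and G.~Wahba. A generalized approximate cross validation for smoothing splines with non-Gaussian data. \emph{Statistica Sinica}, 6, 1996.

\end{thebibliography}

\newpage
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

%%%%%%%%%%%
\section{Technical proofs}
%%%%%%%%%%%

We first prove an exponential inequality for convex functions of $Y$. We then show that the loss is close to a difference of two such functions, which gives Theorem~\ref{thm:conc}. A change of measure carries this bound over to the refilled data and yields the oracle inequalities. The lower bounds come last.

Write $\|\xi\|_w^2=\sum_iw_i\xi_i^2$. Fix $\rho\in(0,1]$ so that the closed interval $I^+$ obtained by extending $I$ by $\rho|I|$ on each side lies in the interior of the natural parameter space. Fix $\kappa\ge1$ with $\kappa^{-1}\le b''\le\kappa$ on $I^+$. Then
\begin{equation}
\label{eq:equiv}
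\frac{(u-\eta^0_i)^2}{2\kappa}\le d_i(u)\le\frac{\kappa(u-\eta_i^0)^2}{2}\le C\qquad(u\in I).
\end{equation}
When working with one candidate, we drop the index $k$ and write $\Phi_y$ for the objective in \eqref{eq:est}. By strong convexity,
\begin{equation}
\label{eq:growth}
\Phi_y(\eta)\ge\Phi_y(\hat\eta(y))+\frac{1}{2\kappa}\|\eta-\hat\eta(y)\|_w^2\qquad(\eta\in I^n,\ y\in\mathbb R^n).
\end{equation}

\subsection*{Convex functions of the outcomes}

The following lemma is a form of the convex infimum convolution inequality of \citet{maurey}. Its connection with tail conditions like Assumption~\ref{a:tail} is known \citep{bobkov, gozlan}. We give a proof to obtain the weighted and uniform version that we need.

\begin{lemma}
\label{l:convex}
There are $u_0,K>0$, depending only on $h$, with the following property. Let $F:\mathbb R^n\to\mathbb R$ be convex and $\Psi$ measurable. Suppose that at each $y$, $F$ has a subgradient $\xi$ with $\|\xi\|_\infty\le u_0$ and $\|\xi\|_w^2\le\Psi(y)$. Then
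$$
\E e^{F(Y)-K\Psi(Y)}\;\E e^{-F(Y)}\le1 .
$$
\end{lemma}

\begin{proof}
Constants in this proof depend only on $h$.

\emph{Step 1: a moment bound in one dimension.} Let $Z$ be as in Assumption~\ref{a:tail}, with median $m$. Since $\Pr(\pm Z\ge3h)\le1/4$, we have $|m|\le3h$. Iterating the assumption from $\max(y,h)$ gives
\begin{equation}
\label{eq:tail}
\Pr(Z\ge y+r)\le32\cdot2^{-r/h}\Pr(Z\ge y)\qquad(y\ge m,\ r\ge0).
\end{equation}
Let $\psi$ be convex and $u_0$-Lipschitz, with $u_0\le1/(8h)$ and $\psi(m)=0$. Set
$$
\sigma(y)=\max\{|u|:u\in\partial\psi(y)\},\qquad \omega=\E\sigma(Z)^2,\qquad B(y)=\Big|\int_m^y\sigma(r)\,dr\Big|\ge|\psi(y)| .
$$
For $y\ge m$, the Cauchy--Schwarz inequality gives
$$
(e^{B(y)}-1)^2=\Big(\int_m^y\sigma(r)e^{B(y)-B(r)}dr\Big)^2\le4h\int_m^y\sigma(r)^2e^{(y-r)/(2h)}dr .
$$
Since $1/2<\log2$, \eqref{eq:tail} implies $\E[e^{(Z-r)/(2h)};Z\ge r]\le C\Pr(Z\ge r)$ for $r\ge m$. Hence
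$$
\E\big[(e^{B(Z)}-1)^2;Z\ge m\big]\le C\int_m^\infty\sigma(r)^2\Pr(Z\ge r)\,dr .
$$
Let $f$ be the square of the positive part of the right derivative of $\psi$. It is nondecreasing, and $f\le\sigma^2$. By convexity, a negative subgradient at $r\ge m$ has absolute value at most $\sigma(y)$ for all $y\le m$. Thus $\sigma(r)^2\le2\omega+f(r)$ for $r\ge m$. By \eqref{eq:tail} and a limit from the right, $\int_y^\infty\Pr(Z\ge r)dr\le C\Pr(Z>y)$ for $y\ge m$. Applying this to the half-lines $\{r\ge m:f(r)>s\}$ and integrating over $s>0$ gives $\int_m^\infty f(r)\Pr(Z\ge r)dr\le C\E f(Z)\le C\omega$. The left tail is treated in the same way. Therefore
\begin{equation}
\label{eq:hardy}
\E(e^{B(Z)}-1)^2\le C_0\omega,
\end{equation}
where $C_0$ does not depend on $u_0$.

\emph{Step 2: an exponential bound in one dimension.} Take $K=8C_0$ and $u_0=\min\{1/(8h),K^{-1/2}\}$. All functions in this step are evaluated at $Z$. From $e^s\le1+s+(e^{|s|}-1)^2$ and \eqref{eq:hardy}, we get $\E e^{\pm\psi}\le1\pm\E\psi+C_0\omega$. Also,
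$$
\E[\sigma^2e^{-\psi}]\ge\omega-u_0\E[\sigma(e^B-1)]\ge\omega-u_0\sqrt{C_0}\,\omega\ge\omega/2 .
$$
Since $K\sigma^2\le1$, we have $e^{-K\sigma^2}\le1-K\sigma^2/2$. It follows that $\E e^{-\psi-K\sigma^2}\le1-\E\psi-C_0\omega$, and so
\begin{equation}
\label{eq:oned}
\E e^{\psi}\;\E e^{-\psi-K\sigma^2}\le1-(\E\psi+C_0\omega)^2\le1 .
\end{equation}
The left side is unchanged by adding a constant to $\psi$, so it is at most one without the condition $\psi(m)=0$.

\emph{Step 3: products.} Let $\chi(z)=\sup_{|u|\le u_0}(uz-Ku^2)$. For $\varphi$ convex on $\mathbb R^N$ and $u_0$-Lipschitz in each coordinate, define
$$
\mathcal T\varphi(y)=\inf_z\Big\{\varphi(z)+\sum_l\chi(y_l-z_l)\Big\}.
$$
For any subgradient $\xi$ of $\varphi$ at $y$, the bound $\chi(y_l-z_l)\ge\xi_l(y_l-z_l)-K\xi_l^2$ gives
\begin{equation}
\label{eq:infconv}
\mathcal T\varphi(y)\ge\varphi(y)-K\|\xi\|_2^2 .
\end{equation}
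So $\mathcal T\varphi$ is finite, and it is again convex and $u_0$-Lipschitz in each coordinate. We claim that $\E e^{\mathcal T\varphi(Z)}\E e^{-\varphi(Z)}\le1$ when $Z$ has independent coordinates as in Step 1.

For $N=1$, put $\psi=\mathcal T\varphi$. For $u\in\partial\psi(y)$ we have $\varphi(y)\ge\psi(y+2Ku)-\chi(2Ku)\ge\psi(y)+Ku^2$. Thus $\varphi\ge\psi+K\sigma^2$, and \eqref{eq:oned} proves the claim.

For $N>1$, write $Z=(Z^-,Z_N)$ and let $\mathcal T^-$ act on the first $N-1$ coordinates. The function $\zeta(z)=\log\E e^{\mathcal T^-\varphi(Z^-,z)}$ is $u_0$-Lipschitz, and it is convex by H\"older's inequality. Since $\mathcal T\varphi(Z^-,y)\le\mathcal T^-\varphi(Z^-,z)+\chi(y-z)$ for every $z$, we have $\log\E e^{\mathcal T\varphi(Z^-,y)}\le\mathcal T\zeta(y)$. The case $N=1$ and induction then give
$$
\E e^{\mathcal T\varphi(Z)}\le\E e^{\mathcal T\zeta(Z_N)}\le\big(\E e^{-\zeta(Z_N)}\big)^{-1}\le\big(\E e^{-\varphi(Z)}\big)^{-1}.
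$$

Finally, represent $Y_i$ as a sum of $\lfloor w_i\rfloor$ independent variables, each with exposure $w_i/\lfloor w_i\rfloor\in[1,2]$. As a function of these summands, $F$ is convex and has a subgradient of squared Euclidean norm $\sum_i\lfloor w_i\rfloor\xi_i^2\le\Psi$. The claim and \eqref{eq:infconv} complete the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:conc}}

We prove a more general bound, which is also needed for Theorem~\ref{thm:mask}.

\begin{lemma}
\label{l:dc}
Let $H$ be continuously differentiable on $I^n$ with $|\partial_iH(\eta)|\le\Lambda w_i|\eta_i-\eta^0_i|$ for all $i$, and put $\hat H=H(\hat\eta(Y))$. There are $a_0,C_1>0$, depending only on $\Lambda$, the family and $I$, such that for $0<a\le a_0$,
$$
\E\exp\Big\{a^3\big[\,|\hat H-\E\hat H|-C_1a(\hat D+R)\big]\Big\}\le2 .
$$
\end{lemma}

\begin{proof}
Constants here may depend on $\Lambda$. For $0\le a\le1/(4\kappa\Lambda)$, define
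$$
F_a(y)=\max_{\eta\in I^n}\{-\Phi_y(\eta)-aH(\eta)\}-y'\eta^0,
$$
and let $\eta_a$ be a maximizer. As a maximum of affine functions of $y$, $F_a$ is convex, with subgradient $\eta_a-\eta^0$ at $y$.

Write $\hat\eta=\hat\eta(y)$, $r=\|\hat\eta-\eta^0\|_w$ and $r_a=\|\eta_a-\hat\eta\|_w$. Integrating along the segment gives $|H(\eta_a)-H(\hat\eta)|\le\Lambda r_a(r+r_a)$. By \eqref{eq:growth} and the optimality of $\eta_a$,
\begin{equation}
\label{eq:sandwich}
\frac{r_a^2}{2\kappa}\le\Phi_y(\eta_a)-\Phi_y(\hat\eta)\le a\{H(\hat\eta)-H(\eta_a)\}\le a\Lambda r_a(r+r_a).
\end{equation}
Hence $r_a\le4\kappa\Lambda ar\le r$. By \eqref{eq:equiv}, $\|\eta_a-\eta^0\|_w^2\le4r^2\le CD(\hat\eta)$.

Let $\Delta=F_0-F_a=\Phi_y(\eta_a)-\Phi_y(\hat\eta)+aH(\eta_a)$. By \eqref{eq:sandwich}, $\Delta$ lies between $aH(\eta_a)$ and $aH(\hat\eta)$, so
\begin{equation}
\label{eq:approx}
0\le aH(\hat\eta)-\Delta\le8\kappa\Lambda^2a^2r^2\le Ca^2D(\hat\eta).
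\end{equation}

Now evaluate at $y=Y$. Apply Lemma~\ref{l:convex} to $\theta F$, where $F\in\{F_0,F_a\}$ and $0<\theta\le u_0/|I|$. This gives $\E e^{\theta F-C\theta^2\hat D}\,\E e^{-\theta F}\le1$. Bounding either factor below by Jensen's inequality, we obtain
$$
\E\exp\{\pm\theta(F-\E F)-C\theta^2(\hat D+R)\}\le1 .
$$
By the Cauchy--Schwarz inequality,
$$
\E\exp\{\pm\tfrac\theta2(\Delta-\E\Delta)-C\theta^2(\hat D+R)\}\le1 .
$$
By \eqref{eq:approx}, $\Delta-\E\Delta$ differs from $a(\hat H-\E\hat H)$ by at most $Ca^2(\hat D+R)$. Take $\theta=2a^2$, which is allowed for small $a_0$, and add the bounds for the two signs.
\end{proof}

Lemma~\ref{l:dc} applies to $H=D$ with $\Lambda=\kappa$. Take $a=c\epsilon$ with $a\le a_0$ and $C_1a\le\epsilon/4$. By Markov's inequality, with probability at least $1-e^{-x}$,
$$
|\hat D-R|\le\tfrac\epsilon4(\hat D+R)+a^{-3}(x+\log2).
$$
Theorem~\ref{thm:conc} follows because $\hat D+R\le|\hat D-R|+2R$. \qed

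\subsection*{Control of the refilled data}

Fix a candidate and either way of splitting. Write
$$
Y^{(j)}=U+V^{(j)},\qquad S(\eta)=t^{-1}\sum_iv_id_i(\eta_i),\qquad S_j=S(\eta^{(j)}),\qquad D_j=D(\eta^{(j)}).
$$
Under thinning, $S_j=D_j$. Let $\mathcal F_j$ be generated by $v,U,V^{(1)},\dots,V^{(j)}$. The iteration never uses $V$. Hence, given $\mathcal F_j$, the vector $V$ still has law $\bigotimes_i\Pi_{v_i,\eta_i^0}$.

\begin{lemma}
\label{l:transfer}
There is a constant $C_2$, depending only on the family and $I$, with the following property. If $g$ is a measurable function with $\E e^{g(v,Y)}\le2$, then for each $j\ge1$ and $z>0$, with probability at least $1-2e^{-z}$,
$$
g(v,Y^{(j)})\le C_2(tS_{j-1}+z).
$$
\end{lemma}

\begin{proof}
Condition on $\mathcal F_{j-1}$ and write $\eta=\eta^{(j-1)}$. Let $\mathcal L$ be the density of the law of $V^{(j)}$ with respect to that of $V$. By Taylor's theorem on $I^+$ and \eqref{eq:equiv},
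$$
\log\E[\mathcal L(V)^{1+\rho}\mid\mathcal F_{j-1}]=\sum_iv_i\big\{b(\eta_i+\rho(\eta_i-\eta^0_i))-(1+\rho)b(\eta_i)+\rho b(\eta_i^0)\big\}\le CtS_{j-1}.
$$
With $q=\rho/(1+\rho)$, H\"older's inequality gives
$$
\E[e^{qg(v,Y^{(j)})}\mid\mathcal F_{j-1}]=\E[\mathcal L(V)e^{qg(v,Y)}\mid\mathcal F_{j-1}]\le e^{CtS_{j-1}}\,\E[e^{g(v,Y)}\mid\mathcal F_{j-1}]^q .
$$
Since $S_{j-1}$ is $\mathcal F_{j-1}$-measurable, Jensen's inequality yields $\E\exp\{qg(v,Y^{(j)})-CtS_{j-1}\}\le2^q\le2$. Now apply Markov's inequality.
\end{proof}

\begin{lemma}
\label{l:valid}
Let $\eta$ be a random element of $I^n$ that is independent of $V$ given $v$. For $\epsilon\in(0,1]$ and $z>0$, with probability at least $1-2e^{-z}$,
$$
|\CV(\eta)-\CV(\eta^0)-S(\eta)|\le\epsilon S(\eta)+\frac{Cz}{\epsilon t}.
$$
\end{lemma}

\begin{proof}
The left side equals $|T|/t$, where $T=\sum_i\{V_i-v_ib'(\eta^0_i)\}(\eta_i-\eta^0_i)$. For $|s|\le\rho$, Taylor's theorem and \eqref{eq:equiv} give $\log\E[e^{sT}\mid v,\eta]\le\kappa^2s^2tS(\eta)$. Apply Markov's inequality with $s=\pm\rho\epsilon/\kappa^2$.
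\end{proof}

In the next two proofs we put $a=t^{1/4}$, fix $z\ge1$ and set $z_j=z+J-j$. We take $t_0$ small enough for each step below. Apply Lemma~\ref{l:transfer}, at level $z_j$, to the exponent in Lemma~\ref{l:dc}. Since $\sum_je^{-z_j}\le2e^{-z}$ and $a^{-3}t=a$, with probability at least $1-4e^{-z}$,
\begin{equation}
\label{eq:step}
|H(\eta^{(j)})-\E\hat H|\le Ca(D_j+R+S_{j-1})+Ca^{-3}z_j\qquad(1\le j\le J).
\end{equation}
We also use an elementary fact. Suppose that $s_j\le\frac12s_{j-1}+A_1+A_2z_j$ for $1\le j\le J$, with all terms nonnegative. Since $2^{J-2}\ge W$, iterating gives
\begin{equation}
\label{eq:rec}
s_j\le s_0/W+2A_1+CA_2z\qquad(J-2\le j\le J).
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}}

With $H=D$ and $S_{j-1}=D_{j-1}$, \eqref{eq:step} implies $D_j\le\frac12D_{j-1}+2R+Ca^{-3}z_j$. As $D_0\le CW$, \eqref{eq:rec} gives $D_j\le4R+Ca^{-3}z$ for $j\ge J-2$. Substituting this back into \eqref{eq:step},
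$$
|D_j-R|\le CaR+Ca^{-3}z\qquad(j=J-1,J).
$$
Apply Lemma~\ref{l:valid} to these two iterates and Theorem~\ref{thm:conc} to the full-data fit, both with $\epsilon=a$. With probability at least $1-Ce^{-z}$,
$$
|\CV_k-\CV(\eta^0)-R_k|\le CaR_k+Ca^{-5}z,\qquad|\hat D_k-R_k|\le aR_k+Ca^{-3}z .
$$
The second bound also gives $R_k\le2\hat D_k+Ca^{-3}z$. A union bound over $k$, with $z=x+\log(CM)$, proves \eqref{eq:score}. On that event, for every $k$,
$$
(1-Ca)\hat D_{\hat k}-Ca^{-5}z\le\CV_{\hat k}-\CV(\eta^0)\le\CV_k-\CV(\eta^0)\le(1+Ca)\hat D_k+Ca^{-5}z .
$$
This proves \eqref{eq:oracle}, since $Ca\le1/2$ for $t\le t_0$. \qed

\subsection*{Proof of Theorem \ref{thm:mask}}

Under masking, the iterates depend on $v$, so we must compare $S_j$ with $D_j$. Fix numbers $m_i$ and a real $s$, and put $\xi_i(y)=d_i(\hat\eta_i(y))-m_i$. Since $v$ is independent of $Y$ and has independent binomial coordinates, the function
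$$
g(v,y)=s\sum_iv_i\xi_i(y)-t\sum_iw_i(e^{s\xi_i(y)}-1)
$$
satisfies $\E e^{g(v,Y)}\le1$. Write $\xi_i^{(j)}=\xi_i(Y^{(j)})$. By Lemma~\ref{l:transfer}, with probability at least $1-4e^{-z}$,
\begin{equation}
\label{eq:maskstep}
\frac st\sum_iv_i\xi_i^{(j)}\le\sum_iw_i\big(e^{s\xi_i^{(j)}}-1\big)+C_2(S_{j-1}+z_j/t)\qquad(1\le j\le J).
\end{equation}
The constant $C_2$ does not depend on $s$ or the $m_i$. For each candidate we use a bounded number of events, each failing with probability at most $Ce^{-z}$. With $z=x+\log(CM)$, they hold for all candidates with probability at least $1-e^{-x}$, and we work on their intersection.

\emph{Part (i).} Take $m_i=0$ and $s=4C_2$ in \eqref{eq:maskstep}. As the $d_i$ are bounded, this gives
$$
S_j\le CD_j+\tfrac14(S_{j-1}+z_j/t).
$$
By \eqref{eq:step} with $H=D$, we have $D_j\le2R+CaS_{j-1}+Cz_j/t$. Hence $S_j\le\frac12S_{j-1}+CR+Cz_j/t$ for $t\le t_0$. Since $S_0\le CW/t$, \eqref{eq:rec} and then \eqref{eq:step} give
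\begin{equation}
\label{eq:Sbound}
S_j\le C(R+z/t)\quad(j\ge J-2),\qquad|D_j-R|\le CaR+Cz/t\quad(j\ge J-1).
\end{equation}
Next take $m_i=0$, $s=-1$ and $j=J$ in \eqref{eq:maskstep}. Then
$$
S_J+C_2(S_{J-1}+z/t)\ge\sum_iw_i\big(1-e^{-d_i(\eta_i^{(J)})}\big)\ge cD_J,
$$
and so $S_J+S_{J-1}\ge cR-Cz/t$. Lemma~\ref{l:valid} with $\epsilon=1/2$ now gives
$$
cR_k-Cz/t\le\CV_k-\CV(\eta^0)\le C(R_k+z/t)\qquad\text{for all }k .
$$
With $R_*=\min_kR_k$, it follows that
\begin{equation}
\label{eq:const}
R_{\hat k}\le C_3(R_*+z/t)
\end{equation}
for some constant $C_3\ge1$. Theorem~\ref{thm:conc} with $\epsilon=1/2$, applied to every candidate at level $z$, turns this into (i).

\emph{Part (ii).} We may assume that $\epsilon$ is small, and we let $C_\epsilon$ denote constants that may also depend on $\epsilon$. Take $m_i=\E d_i(\hat\eta_i(Y))$, so that $\sum_iw_im_i=R$. Let $H(\eta)=\sum_iw_i\{d_i(\eta_i)-m_i\}^2$. It satisfies the condition of Lemma~\ref{l:dc} with $\Lambda=C$, and $\E\hat H=Q$. Let $j\in\{J-1,J\}$. By \eqref{eq:step} and \eqref{eq:Sbound},
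$$
H(\eta^{(j)})\le Q+CaR+Cz/t .
$$
Use \eqref{eq:maskstep} with $s=\pm1/\epsilon$. Since the $\xi_i$ are bounded, $e^{s\xi_i}-1\le s\xi_i+C_\epsilon\xi_i^2$, and so
$$
\Big|S_j-t^{-1}\sum_iv_im_i-(D_j-R)\Big|\le C_\epsilon H(\eta^{(j)})+C_2\epsilon(S_{j-1}+z_j/t).
$$
The variable $\sum_iv_im_i$ is a sum of independent, bounded, nonnegative terms, one for each trial, and its mean is $tR$. By Bernstein's inequality, $|t^{-1}\sum_iv_im_i-R|\le\epsilon R+Cz/(\epsilon t)$. Combining these bounds with \eqref{eq:Sbound},
$$
|S_j-R|\le(C\epsilon+C_\epsilon a)R+C_\epsilon(Q+z/t).
$$
Choose $t_\epsilon\le t_0$ so that $C_\epsilon a\le\epsilon$ in this display. By Lemma~\ref{l:valid},
\begin{equation}
\label{eq:sharp}
|\CV_k-\CV(\eta^0)-R_k|\le C\epsilon R_k+C_\epsilon(Q_k+z/t)\qquad\text{for all }k .
\end{equation}
Define $\bar Q$ with the constant $2C_3$. If $R_{\hat k}>2C_3R_*$, then \eqref{eq:const} gives $R_{\hat k}\le2C_3z/t$. Otherwise, both $\hat k$ and a minimizer of $R_k$ have $Q_k\le\bar Q$, and we apply \eqref{eq:sharp} to these two indices. In either case,
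$$
R_{\hat k}\le(1+C\epsilon)R_*+C_\epsilon(\bar Q+z/t).
$$
Apply Theorem~\ref{thm:conc} to every candidate and replace $\epsilon$ by $\epsilon/C$. \qed

\subsection*{Proof of Corollary \ref{cor:funk}}

The grid has $M\le(CW\log\Gamma)^3$ points. Let $\tau\in\Theta$ be rounded up to $\tau'$. Then $P_\tau\le P_{\tau'}\le(1+1/W)P_\tau$. Writing $\Phi_\tau$ for the objective at $y=Y$,
$$
\Phi_\tau(\hat\eta_{\tau'})\le\Phi_{\tau'}(\hat\eta_{\tau'})\le\Phi_{\tau'}(\hat\eta_\tau)\le\Phi_\tau(\hat\eta_\tau)+P_\tau(\hat\eta_\tau)/W .
$$
Since $P_\tau(0)=0$, comparing $\hat\eta_\tau$ with $0$ gives $P_\tau(\hat\eta_\tau)\le C(W+\|Y\|_1)$. For $s=\rho|I|$ we have $\E e^{s|Y_i|}\le2e^{Cw_i}$. As $n\le W$, it follows that $\|Y\|_1\le C(W+x)$ with probability at least $1-e^{-x}/2$. On this event, \eqref{eq:growth} gives $\|\hat\eta_{\tau'}-\hat\eta_\tau\|_w^2\le Cx$ for all $\tau\in\Theta$ at once. Consequently,
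$$
D(\hat\eta_{\tau'})\le D(\hat\eta_\tau)+C\sqrt{xD(\hat\eta_\tau)}+Cx\le(1+t^{1/4})D(\hat\eta_\tau)+Ct^{-1/4}x .
$$
Now apply Theorem~\ref{thm:main} or Theorem~\ref{thm:mask}(i) to the grid, with $x+\log2$ in place of $x$. \qed

\subsection*{Proof of Proposition \ref{p:thin}}

Constants here may depend on $s$ and $t$. All statements about random quantities hold with probability tending to one.

For $q\in\{1,2\}$, let $\sigma_q$ and $\tilde\sigma_q$ be the $L^q$ norms of $Y_1-1$ and $U_1-(1-t)$. A Poisson variable with mean $m\le1$ has mean absolute deviation $2me^{-m}$. Therefore
$$
\tilde\sigma_1/\sigma_1=(1-t)e^t,\qquad\tilde\sigma_2/\sigma_2=\sqrt{1-t}.
$$
These ratios differ, because $2t+\log(1-t)>0$ on $(0,1/2]$. We can thus choose $q$ with $\tilde\sigma_q/s\ne\sigma_q$, and $\lambda$ strictly between these two numbers. Let $q^*$ be the exponent conjugate to $q$, and put $P_1(\eta)=\lambda n^{1/q}\|\eta\|_{q^*}$.

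Both $\hat\eta_1(Y)$ and $\tilde\eta_1$ minimize, over $[-1,1]^n$, an objective of the form
$$
m\sum_i(e^{\eta_i}-1-\eta_i)-Z'\eta+\lambda'n^{1/q}\|\eta\|_{q^*},
$$
where the $Z_i$ are independent centered Poisson variables with variance $m$. For the first, $(m,\lambda')=(1,\lambda)$. For the second, $(m,\lambda')=(1-t,s\lambda)$.

If $\|Z_1\|_{L^q}<\lambda'$, then H\"older's inequality and the law of large numbers show that the minimizer is zero. If $\|Z_1\|_{L^q}>\lambda'$, there is a bounded $f$ with $\E Z_1f(Z_1)>\lambda'\|f(Z_1)\|_{L^{q^*}}$. Indeed, we can take the sign function for $q=1$ and a truncated identity for $q=2$. At $\eta_i=\theta f(Z_i)$, with $\theta>0$ a small constant, the objective is at most $-cn$. The objective is everywhere at least $-\|Z\|_2\|\eta\|_2$, and $\|Z\|_2\le2\sqrt n$. So in this case the minimizer has loss at least $c_2n$ for some $c_2>0$.

Let $P_2$ force $\eta=(u,\dots,u)$, so that $\hat\eta_2=\tilde\eta_2$. We choose $u$ according to two cases.

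\textbf{Case I:} $\sigma_q<\lambda<\tilde\sigma_q/s$. Then $\hat D_1=0$ and $D(\tilde\eta_1)\ge c_2n$. Choose a constant $u\in(0,1]$ with $\hat D_2\le c_2n/4$. Lemma~\ref{l:valid} with $\epsilon=1/4$ and $z=\log n$ shows that $\tilde k=2$. The selected loss is $n(e^u-1-u)$.

\textbf{Case II:} $\tilde\sigma_q/s<\lambda<\sigma_q$. Then $\tilde\eta_1=0$ and $\hat D_1\ge c_2n$. Choose $u=n^{-1/4}$, so that $\sqrt n/2\le\hat D_2\le\sqrt n$. The same application of Lemma~\ref{l:valid} shows that $\tilde k=1$. \qed

\subsection*{Proof of Proposition \ref{p:binom}}

Choose an interval of success probabilities inside $b'(I)$, of positive length at most $1/N$. On it, take two densities $\pi_1$ and $\pi_2$ whose moments agree up to order $N$ and differ at order $N+1$. For example, add to and subtract from the uniform density a small multiple of the Legendre polynomial of degree $N+1$ for that interval.

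Under prior $k$, draw the success probabilities $b'(\eta_i^0)$ independently from $\pi_k$. The binomial probabilities are polynomials of degree $N$, so $Y$ has the same law under both priors. The posterior means
$$
m_k(y)=\frac{\int r^{y+1}(1-r)^{N-y}\pi_k(r)\,dr}{\int r^{y}(1-r)^{N-y}\pi_k(r)\,dr},\qquad y=0,\dots,N,
$$
differ at $y=N$. Each $m_k$ is strictly increasing, by the monotone likelihood ratio property. Its increments are at most $1/N$, so $y-Nm_k(y)$ is nondecreasing. Hence there is a differentiable convex function $\phi_k$ with
$$
\phi_k'(\operatorname{logit}m_k(y))=y-Nm_k(y),\qquad y=0,\dots,N .
$$
With $P_k(\eta)=\sum_i\phi_k(\eta_i)$, the first-order conditions in \eqref{eq:est} give $\hat\eta_{k,i}(Y)=\operatorname{logit}m_k(Y_i)$.

Under prior $k$, this is the unique Bayes rule for the loss $d_i$. By the law of large numbers, there is $c_2>0$ such that, with probability tending to one, the other candidate has loss at least $\hat D_k+c_2n$. A selection rule has the same distribution under both priors. So for one value of $k$, it selects the other candidate with probability at least $1/2$ under prior $k$. For large $n$, the event $\hat D_{\hat k}\ge\min(\hat D_1,\hat D_2)+c_2n$ then has probability at least $1/3$ under that prior, and hence under some fixed $\eta^0\in I^n$. All losses are at most $CNn$ by \eqref{eq:equiv}, so the result follows with $c_1=c_2/(1+CN)$. \qed

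\end{document}
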